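\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\operatorname{Prox}}

\title{A short proof of the optimal rate of Prox-ITEM\\ and of the rate of its stationary limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact distance bound for Prox-ITEM, the method of Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor for smooth and strongly convex composite minimization. The gradient step is analyzed by completing one square. This leaves a single inner product involving the nonsmooth term, and the progress made by the two neighboring proximal steps pays for it. The same two estimates give the rate of the stationary method Prox-TMM. We also verify the matching lower bound directly, so the proof of minimax optimality among span-based methods is self-contained.
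\end{abstract}

\noindent\textbf{Mathematics subject classification 2020.} 65K05, 68Q25, 90C25

\section{Introduction}

This paper is concerned with the composite problem
\begin{equation}\label{eq:problem}
  \operatorname*{minimize}_{x\in\calH}\; f(x)+g(x)
\end{equation}
in the following setting.

\begin{assumption}\label{ass:main}
(i) $\calH$ is a real Hilbert space. (ii) $f:\calH\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu<L<+\infty$. (iii) $g:\calH\to\R\cup\{+\infty\}$ is a proper lower semicontinuous convex function.
\end{assumption}

Write $q=\mu/L$. Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor \cite{source} introduced two methods for \eqref{eq:problem}. Both start from $z^0=x^0\in\calH$ and repeat, for $k=0,1,2,\dots$,
\begin{equation}\label{eq:method}
\begin{aligned}
  y^k&=(1-\beta_k)z^k+\beta_kx^k,\\
  \bar z^{k+1}&=(1-q\delta_k)z^k+q\delta_ky^k-\tfrac{\delta_k}{L}\nabla f(y^k),\\
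  z^{k+1}&=\Prox_g^{\delta_k/L}(\bar z^{k+1}),\\
  x^{k+1}&=y^k-\tfrac1L\nabla f(y^k)-\tfrac1{\delta_k}(\bar z^{k+1}-z^{k+1}).
\end{aligned}
\end{equation}
\emph{Prox-ITEM} takes $A_0=0$ and
\begin{equation}\label{eq:item}
\begin{gathered}
  A_{k+1}=\frac{(1+q)A_k+2\bigl(1+\sqrt{(1+A_k)(1+qA_k)}\bigr)}{(1-q)^2},\\
  \beta_k=\frac{A_k}{(1-q)A_{k+1}},\qquad
  \delta_k=\sqrt{\frac{A_{k+1}}{1+qA_{k+1}}}.
\end{gathered}
\end{equation}
Its stationary limit, \emph{Prox-TMM}, takes $\beta_k=(1-\sqrt q)/(1+\sqrt q)$ and $\delta_k=1/\sqrt q$.

The main theorem of \cite{source} states that Prox-ITEM satisfies
\[
  (\forall k\in\N_0)\qquad \norm{z^k-x^\star}^2\le\frac{1}{1+qA_k}\norm{x^0-x^\star}^2,
\]
where $x^\star$ solves \eqref{eq:problem}. The proof given there writes the decrease of a Lyapunov function as a weighted sum of eight terms. One lemma checks the signs of the weights. The identity itself is expanded in full and then reduced by a lengthy simplification, for which symbolic notebooks are supplied. A second computation of the same size handles Prox-TMM.

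We avoid these computations by estimating the gradient step and the proximal step separately. Each estimate takes a few lines.
\begin{itemize}
\item The gradient step (Lemma~\ref{lem:grad}) uses no property of $g$. It gives the inequality known from the smooth case, with one extra inner product.
\item The proximal step (Lemma~\ref{lem:prox}) uses no inequality for $f$. It bounds that inner product by $d_k+d_{k+1}$, where $d_k$ is the rescaled drop in squared distance to the solution across the $k$th proximal step.
\end{itemize}
Each proximal step gains $2d_k$, so it can pay once in its own iteration and once in the next. This explains why $g$ costs nothing in the rate. The resulting Lyapunov function is the smooth one with the squared distance averaged over the points before and after the proximal step. It contains no values of $g$, and it serves both methods.

\subsection{Related work}

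The methods and the three theorems in Section~\ref{sec:main} are due to \cite{source}, whose analysis is the only earlier one of Prox-ITEM that we know. We rely on the same elementary convexity inequalities. Our contribution is the separation of the two steps, the estimate in Lemma~\ref{lem:prox}, and the Lyapunov function that they produce.

For $g=0$, the two methods are the information-theoretic exact method (ITEM) of Taylor and Drori \cite{item} and the triple momentum method (TMM) of Van Scoy, Freeman, and Lynch \cite{tmm}. In that case, Lemma~\ref{lem:grad} is the potential inequality of \cite{item}, whose stationary form goes back to Cyrus, Hu, Van Scoy, and Lessard \cite{cyrus}. Subtracting the strongly convex quadratic from $f$, as we do, is the shifted-objective technique of Zhou, So, and Cheng \cite{zhou}. The general idea of reusing a smooth analysis for a composite method was developed by Bok and Altschuler \cite{bok} for optimized methods in the smooth convex setting. Berg Thomsen et al.\ \cite{simple} search numerically for simple proofs, with applications to gradient, fast gradient, and proximal point methods.

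The lower bound, which \cite{source} quotes, is due to Drori and Taylor \cite{lower}. In Section~\ref{sec:optimal} we use the hard instance of \cite[Theorem~4]{lower}, read off its parameters from $(\delta_k)$, and check it directly. We express it through a projection onto a polytope, a form that is also used in \cite{drori}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls one standard inequality. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:aux} proves the one-step estimates. Sections~\ref{sec:item}, \ref{sec:optimal}, and~\ref{sec:tmm} treat the rate of Prox-ITEM, its optimality, and the rate of Prox-TMM, in that order. Section~\ref{sec:conclusion} concludes.

\subsection{Notation and preliminaries}\label{sec:prelim}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and refer to \cite{bc} for basic convex analysis. For $\gamma>0$, the point $\Prox_g^\gamma(x)$ is the minimizer of $g+\frac1{2\gamma}\norm{\cdot-x}^2$, so that
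\begin{equation}\label{eq:proxchar}
  z=\Prox_g^\gamma(x)\iff \gamma^{-1}(x-z)\in\partial g(z).
\end{equation}
Under Assumption~\ref{ass:main}, problem \eqref{eq:problem} has exactly one solution $x^\star$, and $-\nabla f(x^\star)\in\partial g(x^\star)$. We set $h=f-\frac\mu2\norm{\cdot}^2$. The following inequality is standard; see, e.g., \cite[Theorem~4]{interp}.

\begin{proposition}\label{prop:interp}
Under Assumption~\ref{ass:main}, all $x,y\in\calH$ satisfy
\[
  \mathcal I_f(x,y):=h(x)-h(y)-\inner{\nabla h(y)}{x-y}
  -\frac{\norm{\nabla h(x)-\nabla h(y)}^2}{2(L-\mu)}\ge0 .
\]
\end{proposition}

\begin{proof}
By convexity of $h$ and the descent lemma for $f$, every $w\in\calH$ satisfies
\[
  h(y)+\inner{\nabla h(y)}{w-y}\le h(w)\le h(x)+\inner{\nabla h(x)}{w-x}+\tfrac{L-\mu}{2}\norm{w-x}^2.
\]
Take $w=x-(\nabla h(x)-\nabla h(y))/(L-\mu)$.
\end{proof}

\section{Main results}\label{sec:main}

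The three statements below are Theorems~2.1, 2.3, and~2.4 of \cite{source}, with the same hypotheses and constants.

\begin{theorem}\label{thm:item}
Under Assumption~\ref{ass:main}, the iterates of Prox-ITEM satisfy
\[
  (\forall k\in\N_0)\qquad \norm{z^k-x^\star}^2\le\frac{1}{1+qA_k}\norm{x^0-x^\star}^2.
\]
\end{theorem}

We prove Theorem~\ref{thm:item} in Section~\ref{sec:item}.

For $N\in\N_0$, let $\mathcal A_{N,\mu,L}$ consist of the methods of the following kind. Given $x^0$, the method makes finitely many oracle calls. Exactly $N$ of them return $\nabla f(v)$ at a query point $v$, and each of the others returns $\gamma^{-1}(v-\Prox_g^\gamma(v))$ for some $\gamma>0$. Every query point, and the output, lies in $x^0$ plus the span of the earlier answers. Let $\mathcal R_{\mu,L}(\mathsf A)$ be the supremum of $\norm{\mathsf A(f,g,x^0)-x^\star}^2/\norm{x^0-x^\star}^2$ over all $\calH,f,g$ satisfying Assumption~\ref{ass:main} and all $x^0\ne x^\star$.

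\begin{theorem}\label{thm:optimal}
For $0<\mu<L<+\infty$ and $(A_k)$ as in \eqref{eq:item},
\[
  (\forall N\in\N_0)\qquad \inf_{\mathsf A\in\mathcal A_{N,\mu,L}}\mathcal R_{\mu,L}(\mathsf A)=\frac1{1+qA_N},
\]
and Prox-ITEM with output $z^N$ attains the infimum.
\end{theorem}

We prove Theorem~\ref{thm:optimal} in Section~\ref{sec:optimal}.

\begin{theorem}\label{thm:tmm}
Under Assumption~\ref{ass:main}, the iterates of Prox-TMM satisfy
\[
  (\forall k\in\N)\qquad \norm{z^k-x^\star}^2\le c\,(1-\sqrt q)^{2(k-1)},
\]
where, with $s_g^1=\sqrt qL(\bar z^1-z^1)$,
\begin{align*}
  c={}&\frac{1-q}{\mu}\mathcal I_f(y^0,x^\star)
  +\frac q\mu\bigl(g(x^\star)-g(z^1)-\inner{s_g^1}{x^\star-z^1}\bigr)\\
  &+\frac1{2\mu L}\norm{s_g^1+\nabla f(x^\star)}^2+\norm{z^1-x^\star}^2 .
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm:tmm} in Section~\ref{sec:tmm}.

\section{Auxiliary estimates for both methods}\label{sec:aux}

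In this section, Assumption~\ref{ass:main} holds and the iterates come from either method.

\subsection{Normalization and coefficients}\label{sec:normal}

Replace $f$ and $g$ by
\[
  x\mapsto\frac{f(x^\star+x)-f(x^\star)-\inner{\nabla f(x^\star)}{x}}{L},\qquad
  x\mapsto\frac{g(x^\star+x)-g(x^\star)+\inner{\nabla f(x^\star)}{x}}{L}.
\]
By \eqref{eq:proxchar}, the points $x^k-x^\star$, $y^k-x^\star$, $z^k-x^\star$, and $\bar z^{k+1}-x^\star+\frac{\delta_k}{L}\nabla f(x^\star)$ satisfy \eqref{eq:method} for the new functions, with $(\mu,L)$ replaced by $(q,1)$. In proving Theorems~\ref{thm:item} and~\ref{thm:tmm}, we therefore assume
\begin{equation}\label{eq:normal}
  L=1,\qquad x^\star=0,\qquad f(0)=0,\qquad \nabla f(0)=0,\qquad g\ge g(0)=0 .
\end{equation}

Next, put
\[
  (a_k,b_k)=
  \begin{cases}
    \bigl(\sqrt{A_k},\ \sqrt{1+qA_k}\bigr)&\text{for Prox-ITEM},\\
    (1-\sqrt q)^{-k}\,\bigl(1,\ \sqrt q\bigr)&\text{for Prox-TMM}.
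  \end{cases}
\]
In both cases, $\beta_k=a_k^2/((1-q)a_{k+1}^2)$ and $\delta_k=a_{k+1}/b_{k+1}>0$.

\begin{lemma}\label{lem:coef}
For each $k\in\N_0$,
\begin{equation}\label{eq:coef}
  (1-q)a_{k+1}^2=a_k^2+2a_{k+1}b_k,\qquad b_{k+1}=b_k+qa_{k+1}.
\end{equation}
In particular, $a_k\le a_{k+1}$ and $q\le1/\delta_k$.
\end{lemma}

\begin{proof}
For Prox-ITEM, the numerator of $A_{k+1}$ in \eqref{eq:item} is $(b_k+\sqrt{1+A_k})^2$. Thus $(1-q)a_{k+1}-b_k=\sqrt{1+A_k}$, and squaring gives the first identity. That identity gives the second, since
\[
  (b_k+qa_{k+1})^2=1+q(a_k^2+2a_{k+1}b_k)+q^2a_{k+1}^2=1+qa_{k+1}^2 .
\]
For Prox-TMM, substitute $a_k=(1-\sqrt q)a_{k+1}$ and $b_k=\sqrt q\,a_k$.
\end{proof}

Let $u^k=\nabla h(y^k)$ and $s^{k+1}=(\bar z^{k+1}-z^{k+1})/\delta_k$, so that $s^{k+1}\in\partial g(z^{k+1})$ by \eqref{eq:proxchar}. Let
\[
  T(y)=y-\nabla f(y)=(1-q)y-\nabla h(y).
\]
By \eqref{eq:coef}, the first, second, and fourth lines of \eqref{eq:method} read
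\begin{align}
  (1-q)a_{k+1}^2\,y^k&=a_k^2x^k+2a_{k+1}b_kz^k,\label{eq:y}\\
  b_{k+1}\bar z^{k+1}&=b_kz^k-a_{k+1}u^k,\label{eq:zbar}\\
  T(y^k)&=x^{k+1}+s^{k+1}.\label{eq:x}
\end{align}
For Prox-ITEM we have $a_0=0$, and every term with the factor $a_0^2$ is read as zero.

\subsection{Lyapunov analysis}

Set $\psi(y)=(1-q)h(y)-\frac12\norm{\nabla h(y)}^2$. Multiplying the inequality of Proposition~\ref{prop:interp} by $1-q$ and expanding its square turns it into
\begin{equation}\label{eq:psi}
  (\forall x,y\in\calH)\qquad \psi(y)-\psi(x)\le\inner{\nabla h(y)}{T(y)-T(x)} .
\end{equation}
By \eqref{eq:normal}, the maps $\psi$, $T$, and $\nabla h$ vanish at $0$. Taking $y=0$ shows that $\psi\ge0$.

\begin{lemma}[Gradient step]\label{lem:grad}
For each $k\in\N$, and also for $k=0$ in the case of Prox-ITEM,
\[
  a_{k+1}^2\psi(y^k)+b_{k+1}^2\norm{\bar z^{k+1}}^2
  \le a_k^2\psi(y^{k-1})+b_k^2\norm{z^k}^2-a_k^2\inner{s^k}{u^k}.
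\]
\end{lemma}

\begin{proof}
Take $y=y^k$ in \eqref{eq:psi}. Add the case $x=y^{k-1}$, with weight $a_k^2$, to the case $x=0$, with weight $a_{k+1}^2-a_k^2$. Using \eqref{eq:x}, \eqref{eq:y}, and \eqref{eq:zbar} in turn, we get
\begin{align*}
  a_{k+1}^2\psi(y^k)-a_k^2\psi(y^{k-1})
  &\le\inner{u^k}{a_{k+1}^2((1-q)y^k-u^k)-a_k^2(x^k+s^k)}\\
  &=2\inner{a_{k+1}u^k}{b_kz^k}-\norm{a_{k+1}u^k}^2-a_k^2\inner{s^k}{u^k}\\
  &=b_k^2\norm{z^k}^2-b_{k+1}^2\norm{\bar z^{k+1}}^2-a_k^2\inner{s^k}{u^k}.\qedhere
\end{align*}
\end{proof}

We measure the progress of the proximal step from $\bar z^k=z^k+\delta_{k-1}s^k$ to $z^k$ by
\begin{equation}\label{eq:d}
  (\forall k\in\N)\qquad
  d_k=\frac{\norm{\bar z^k}^2-\norm{z^k}^2}{2\delta_{k-1}^2}
  =\frac12\norm{s^k}^2+\frac{\inner{s^k}{z^k}}{\delta_{k-1}} .
\end{equation}

\begin{lemma}[Proximal step]\label{lem:prox}
For each $k\in\N$, we have $d_k\ge0$ and
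\[
  -\inner{s^k}{u^k}\le d_k+d_{k+1}.
\]
\end{lemma}

\begin{proof}
The subgradient inequality and \eqref{eq:normal} give $\inner{s^k}{z^k}\ge g(z^k)\ge0$, so $d_k\ge0$. They also give
\[
  \inner{s^k}{z^{k+1}-z^k}\le g(z^{k+1})-g(z^k)\le\inner{s^{k+1}}{z^{k+1}}-g(z^k).
\]
The second line of \eqref{eq:method} says that $-u^k=s^{k+1}+qz^k+(z^{k+1}-z^k)/\delta_k$. Take the inner product with $s^k$ and use $\inner{s^k}{s^{k+1}}\le\frac12\norm{s^k}^2+\frac12\norm{s^{k+1}}^2$ to obtain
\begin{equation}\label{eq:sharp}
  -\inner{s^k}{u^k}\le\Bigl(\frac12\norm{s^k}^2+q\inner{s^k}{z^k}-\frac{g(z^k)}{\delta_k}\Bigr)+d_{k+1}.
\end{equation}
The term in parentheses is at most $d_k$, because $q\le1/\delta_{k-1}$ and $g(z^k)\ge0$.
\end{proof}

\begin{definition}[Lyapunov function]
For each $k\in\N$, and also for $k=0$ in the case of Prox-ITEM, let
\[
  \mathcal V_k=a_k^2\bigl(\psi(y^{k-1})+d_k\bigr)+b_k^2\norm{z^k}^2 .
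\]
\end{definition}

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Whenever $\mathcal V_k$ is defined, $b_k^2\norm{z^k}^2\le\mathcal V_k$ and $\mathcal V_{k+1}\le\mathcal V_k$.
\end{lemma}

\begin{proof}
The first claim holds because $\psi\ge0$ and $d_k\ge0$. By \eqref{eq:d} and $\delta_k=a_{k+1}/b_{k+1}$, we have $b_{k+1}^2\norm{\bar z^{k+1}}^2=b_{k+1}^2\norm{z^{k+1}}^2+2a_{k+1}^2d_{k+1}$. Hence Lemmas~\ref{lem:grad} and~\ref{lem:prox} give
\begin{equation}\label{eq:chain}
  \mathcal V_{k+1}+a_{k+1}^2d_{k+1}
  \le a_k^2\bigl(\psi(y^{k-1})-\inner{s^k}{u^k}\bigr)+b_k^2\norm{z^k}^2
  \le\mathcal V_k+a_k^2d_{k+1}.
\end{equation}
Since $a_k\le a_{k+1}$ and $d_{k+1}\ge0$, the second claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:item}}\label{sec:item}

Assume \eqref{eq:normal}. Since $a_0=0$, $b_0=1$, and $z^0=x^0$, Lemma~\ref{lem:lyap} gives
\[
  (1+qA_k)\norm{z^k}^2\le\mathcal V_k\le\mathcal V_0=\norm{x^0}^2
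\]
for each $k\in\N_0$.\hfill$\square$

\begin{remark}
The argument yields two further facts.
\begin{enumerate}
\item[(i)] For $k\in\N$, \eqref{eq:d} shows that
\[
  \mathcal V_k=a_k^2\psi(y^{k-1})+b_k^2\,\frac{\norm{z^k}^2+\norm{\bar z^k}^2}{2}.
\]
In the normalized variables, the bound therefore holds even for the average of $\norm{z^k}^2$ and $\norm{\bar z^k}^2$, which is at least $\norm{z^k}^2$.
\item[(ii)] The conclusion of Lemma~\ref{lem:prox} needs only $\inner{s^k}{z^k}\ge0$ and $\inner{s^k}{z^{k+1}-z^k}\le\inner{s^{k+1}}{z^{k+1}}$. These are the cyclic monotonicity inequalities for the cycles $(0,z^k)$ and $(0,z^k,z^{k+1})$. Theorem~\ref{thm:item} thus extends to the inclusion $0\in\nabla f(x^\star)+B(x^\star)$, where $B$ is maximally monotone and $3$-cyclically monotone, with $(\mathrm{Id}+\gamma B)^{-1}$ in place of $\Prox_g^\gamma$.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm:optimal}}\label{sec:optimal}

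Each point computed in \eqref{eq:method} is an affine combination of earlier points plus multiples of oracle answers. So $N$ iterations of Prox-ITEM form a method in $\mathcal A_{N,\mu,L}$, and its worst-case ratio is at most $1/(1+qA_N)$ by Theorem~\ref{thm:item}. For the lower bound, we verify the instance of Drori and Taylor \cite{lower}. Let $\calH=\R^{N+1}$ with standard basis $e_0,\dots,e_N$, let $g=0$ and $x^0=0$, and put $E_j=\operatorname{span}\{e_i\mid i<j\}$, so that $E_0=\{0\}$.

\paragraph{Parameters.}
Set $\rho_j=1/\delta_j=b_{j+1}/a_{j+1}$ for $0\le j<N$, and set $\rho_N=q$. By \eqref{eq:coef}, $(1+q)A_{j+1}=A_j+2a_{j+1}b_{j+1}$. Hence, for $j<N$,
\[
  A_{j+1}(1-\rho_j)(\rho_j-q)=(\rho_jA_j+2b_{j+1}^2)-b_{j+1}^2-qA_{j+1}=\rho_jA_j+1 .
\]
The right-hand side is positive, so $q<\rho_j<1$. We can therefore define a vector $\xi\in\R^{N+1}$ with positive entries by
\begin{equation}\label{eq:xi}
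  \xi_0=1,\qquad \rho_{j+1}\xi_{j+1}^2=(1-\rho_j)(\rho_j-q)\xi_j^2\quad(0\le j<N).
\end{equation}
Then $A_{j+1}\rho_{j+1}\xi_{j+1}^2-A_j\rho_j\xi_j^2=\xi_j^2$. Summing over $j<N$ and adding $\xi_N^2$ gives
\begin{equation}\label{eq:ratio}
  \norm{\xi}^2=(1+qA_N)\xi_N^2 .
\end{equation}

\paragraph{The function.}
Let $C$ be the convex hull of the points
\[
  v_j=q\sum_{i<j}\xi_ie_i+\rho_j\xi_je_j\qquad(0\le j\le N),
\]
and let $P_C$ be the projection onto $C$. The function $M=\frac12\norm{\cdot}^2-\frac12\operatorname{dist}(\cdot,C)^2$ has gradient $P_C$, which is monotone and $1$-Lipschitz \cite{bc}. Define
\[
  f(x)=\frac\mu2\norm{x}^2+\frac{L}{1-q}M\bigl((1-q)x+\xi\bigr),
  \qquad
  \nabla f(x)=\mu x+L\,P_C\bigl((1-q)x+\xi\bigr).
\]
This function is $\mu$-strongly convex with an $L$-Lipschitz gradient. Since $q\xi=v_N\in C$, we have $\nabla f(-\xi)=0$, so $x^\star=-\xi$.

\paragraph{Each gradient reveals at most one coordinate.}
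Let $j<N$ and $x\in E_j$. We claim that $\nabla f(x)\in E_{j+1}$. Put $w=(1-q)x+\xi$, let $\pi$ be the projection of $w$ onto the convex hull of $v_0,\dots,v_j$, and put $r=w-\pi$. As $\pi\in E_{j+1}$, it suffices to prove that $\pi=P_C(w)$, that is,
\begin{equation}\label{eq:vi}
  \inner{r}{v_i-\pi}\le0\qquad(0\le i\le N).
\end{equation}
For $i\le j$, this holds by the choice of $\pi$. Moreover, $\pi_j\le\rho_j\xi_j$ gives $r_j\ge(1-\rho_j)\xi_j$, while $r_i=\xi_i$ for $i>j$. So, for $j\le i<N$, \eqref{eq:xi} gives
\[
  \inner{r}{v_{i+1}-v_i}=\rho_{i+1}\xi_{i+1}^2-(\rho_i-q)\xi_ir_i
  \le\rho_{i+1}\xi_{i+1}^2-(\rho_i-q)(1-\rho_i)\xi_i^2=0 .
\]
Thus \eqref{eq:vi} passes from $i=j$ to all larger $i$, which proves the claim.

Since $g=0$, every proximal call returns $0$. By the claim and induction, the output of any $\mathsf A\in\mathcal A_{N,\mu,L}$ lies in $E_N$, and so its squared distance to $x^\star$ is at least $\xi_N^2$. By \eqref{eq:ratio}, $\mathcal R_{\mu,L}(\mathsf A)\ge1/(1+qA_N)$.\hfill$\square$

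\section{Proof of Theorem~\ref{thm:tmm}}\label{sec:tmm}

The rate is immediate from Lemma~\ref{lem:lyap}. To obtain the stated constant, we use \eqref{eq:sharp} once. The normalization of Section~\ref{sec:normal} leaves each term of $c$ unchanged, and under \eqref{eq:normal} we have
\[
  qc=\psi(y^0)+\hat d+q\norm{z^1}^2,\qquad
  \hat d=\tfrac12\norm{s^1}^2+q\bigl(\inner{s^1}{z^1}-g(z^1)\bigr)\ge0 .
\]
In particular $\norm{z^1}^2\le c$, which is the case $k=1$. Since $q\le1/\delta_1$ and $g(z^1)\ge0$, \eqref{eq:sharp} gives $-\inner{s^1}{u^1}\le\hat d+d_2$. Insert this into the first inequality of \eqref{eq:chain} with $k=1$. As $b_1^2=qa_1^2$ and $a_1\le a_2$, we get $\mathcal V_2\le b_1^2c$. For $k\ge2$, Lemma~\ref{lem:lyap} now yields
\[
  b_k^2\norm{z^k}^2\le\mathcal V_k\le\mathcal V_2\le b_1^2c,
\]
and $b_1^2/b_k^2=(1-\sqrt q)^{2(k-1)}$.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

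The nonsmooth term adds one inner product to the analysis of ITEM and TMM, and the adjacent proximal steps make enough progress to absorb it. The convergence guarantees of \cite{source} follow from this observation, one completed square, and the two scalar identities \eqref{eq:coef}.

The proof of Lemma~\ref{lem:prox} does not depend on how $y^k$ is chosen, and it asks only that $0<\delta_k\le1/q$. It may therefore be useful for other methods in which the proximal operator acts on the momentum sequence.

\end{document}
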